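# Aggregate Models of Other Agents Can Trap Arbitrarily Patient Bayesian Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that is uncertain about its environment and about other agents can merge both into one partially observable model and learn that model with Dirichlet priors. Optimal planning in the resulting Bayes-adaptive POMDP is expected to explore whenever exploration is worthwhile, so that a patient agent eventually finds a best response. We prove that this expectation is false. Call a policy a naive equilibrium if it uses every action, makes the world look memoryless, and is the unique best response to that memoryless world. We show that a few bits of irrelevant observation turn every naive equilibrium into a permanent trap. The result holds for all prior counts of at least one, with a correctly specified model, exact inference and exact planning. The probability of being trapped stays bounded away from zero as the horizon grows. For a fixed two-agent problem, this gives linear regret on an open set of environments and teammates, whereas modeling the teammate explicitly gives square-root regret on average.

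## 1. INTRODUCTION

An agent that joins an unfamiliar team has to learn how the world works and how its teammates behave, usually without seeing the state of either. Bayesian reinforcement learning reduces this task to planning. The unknown parameters become part of the hidden state, and an optimal plan weighs the cost of each experiment against its future value [17].

Oliehoek and Amato [15] brought this approach to multiagent systems with the Bayes-adaptive best-response model (BA-BRM). It keeps counts only for the *aggregate* effect of the environment and the other agents, and they suggest that explicit modeling of the others may then be unnecessary. They also caution that convergence of the hidden counts does not imply learnability, and they ask for an analysis of the time to convergence.

We show that this time can be infinite, and that aggregation can be the cause.

- **A general trap (Theorem 1).** Take any best-response problem with a naive equilibrium, and let the agent also read an irrelevant sensor between its steps. With probability bounded below independently of its horizon, the Bayes-optimal agent settles on that equilibrium forever. The number of sensor bits needed is logarithmic in the size of the model.
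- **A separation (Theorem 2).** In a two-agent problem with a two-node teammate, the failure occurs on an open set of true systems. Even with all counts equal to one, its probability can be made arbitrarily close to one. An agent with a prior on the environment and the teammate separately has average regret $O(\sqrt K)$ over $K$ episodes.

Two effects combine. The first is Occam's razor. The agent sees that its history does not predict the irrelevant sensor. Either the sensor says nothing about the hidden state, or the history says nothing about the hidden state. The first explanation is true, but the second requires fewer coincidences, so the posterior favors it by a power of the sample size.

A patient agent might still test the unlikely explanation, since the gain could last for a very long time. The second effect prevents this. In a typical aggregate model, routine observations eventually reveal what the experiment would have shown, so it pays to wait. In the true system they never do, and the agent waits forever.

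## 2. BACKGROUND

This section fixes the model and the notion of optimality.

### 2.1 Best-Response Models

Suppose the other agents follow fixed finite-state controllers. Summing out their actions and observations leaves the protagonist with a POMDP, whose hidden state consists of the environment state and the controller nodes [15, Eq. (3.1)]. We number these hidden states $1,\dots,n$, with $n\ge2$. The dynamics are given by tables $D(s',z\mid s,a)$.

Interaction is episodic, and each episode starts from a known distribution $b_0$. Each step of the episode has its own action set and table, as happens when the step number is part of the state. A *model* $\theta$ is a choice of all tables. The set $\Theta$ of models is a product of simplices.

The reward of an episode is a known function, with values in $[0,1]$, of the agent's own actions and observations. Thus no failure to learn can be blamed on unobserved rewards.

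For an action-observation history $\tau$, let $P_\theta(\tau)$ be the probability of its observations given its actions. A *policy* is a deterministic rule for one episode. We identify policies that agree on all histories consistent with them. We write $V_\theta(\pi)$ for the value of $\pi$ and $V^*_\theta$ for the optimal value.

### 2.2 Bayes-Optimal Agents

A prior $\mu$ on $\Theta$ is *regular* if its density is bounded, and is bounded away from zero on compact subsets of the interior. Every Dirichlet prior with all counts at least one is regular. So is every finitely supported belief over such count vectors. The boundary of $\Theta$ is null, and we omit it from all sets of models below.

A *strategy* $S$ selects the policy $\pi_t$ for episode $t$ as a function of the earlier episodes. Given summable weights $1=\gamma_1\ge\gamma_2\ge\dots\ge0$, its regret is

$$R_S(\theta)=\sum_t\gamma_t\,\mathbf E_\theta\big[V^*_\theta-V_\theta(\pi_t)\big].\tag{2.1}$$

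A strategy is *Bayes-optimal* if it minimizes $\int R_S\,d\mu$, that is, if it solves the BA-BRM exactly. This covers geometric discounting, as well as a horizon of $K$ episodes, where $\gamma_t=1$ for $t\le K$ and $\gamma_t=0$ afterwards. Statements about episodes refer to those of positive weight.

After any history that it can generate, a Bayes-optimal strategy is Bayes-optimal for the posterior and the rescaled remaining weights.

## 3. NAIVE EQUILIBRIA: A GENERAL FORMULATION

We first describe the policies that become traps, then add the irrelevant sensor, and finally bound the value of experimenting.

### 3.1 Others Who Appear Memoryless

Consider a problem with $L$ steps, action sets $\mathcal A_h$ and an observation set $\mathcal Z$ with $|\mathcal Z|\ge2$. Assume that the true system gives every history positive probability. A history whose actions follow a policy $\sigma$ is called a *$\sigma$-history*.

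We call $\sigma$ a *naive equilibrium* if there are distributions $p_h(\cdot\mid a)$ with the following properties.

1. Along $\sigma$-histories, the observation at step $h$ has law $p_h(\cdot\mid a_h)$, whatever happened earlier.
2. Every $a\in\mathcal A_h$ is played by $\sigma$ after some $\sigma$-history. In particular, the first step has one action and just delivers a signal.
3. $\sigma$ is the unique optimal policy in the memoryless system whose observations have these laws after *all* histories.

A naive equilibrium need not be a best response. For instance, suppose a signal indicates on which of two occasions a favor is convenient, and a teammate tends to reciprocate only after two favors. An agent that does only the convenient favor tries every action at every step, yet sees no sign of memory.

### 3.2 Idle Steps

Before each original step $h$, insert an *idle step*. The agent has no choice there. It observes a symbol $y\in\{1,\dots,k\}$, drawn from a positive distribution $q_h$ independently of everything else. These symbols do not affect rewards, and $\sigma$ ignores them. An idle step and the step after it form a *round*.

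The learner treats idle steps like any other. A model now consists of idle tables $E_h(s',y\mid s)$ and original tables $D_h(s',z\mid s,a)$. The true system still belongs to $\Theta$. The original tables have

$$d=n(n|\mathcal Z|-1)\sum_h|\mathcal A_h|$$

free parameters. **Throughout, we assume $k\ge d+4$.** In particular, $k>n$.

Let $P^\circ(\tau)=\prod_h q_h(y_h)\,p_h(z_h\mid a_h)$ describe the memoryless system. Let $F(\theta)$ be the distribution of an episode played with $\sigma$ in model $\theta$, viewed as a vector with the Euclidean norm. The true system and the memoryless system give the same such vector, which we call $F^\circ$.

Under $P^\circ$, a policy that uses the idle symbols is a mixture of policies that do not. Hence $\sigma$ remains the unique optimal policy. There are finitely many policies, so we can fix $\eta,\Delta,\kappa>0$ such that on

$$\mathcal N=\{\theta:\ |P_\theta(\tau)-P^\circ(\tau)|\le\eta\text{ for all complete histories }\tau\}$$

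the policy $\sigma$ beats every other policy by at least $\Delta$, and $P_\theta(\tau)\ge\kappa$ for all $\tau$. Let $\mathcal B$ be the complement of $\mathcal N$. It contains every model in which $\sigma$ is suboptimal.

Constants $c,C$ and those in $O(\cdot)$ may depend on the sizes (including $k$), the prior, a lower bound on the entries of $p$ and $q$, and a lower bound on the margin in property 3. They never depend on the weights.

### 3.3 The Value of Waiting

An experiment that might turn out to be unnecessary can be postponed. This observation gives a bound that does not involve the horizon.

**LEMMA 1.** *Let $\sigma$ be optimal outside a set $B$, and let $G\subseteq\mathcal N$. Suppose that $\|F(\theta)-F(\theta')\|\ge\rho>0$ for all $\theta\in G$ and $\theta'\in B$, and put $m=\lceil16/\rho^2\rceil$. If $S$ is Bayes-optimal for a belief $\nu$, then*

$$\int_G R_S\,d\nu\le4m\,\nu(B).\tag{3.1}$$

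*In particular, $S$ begins with $\sigma$ whenever $4m\,\nu(B)<\Delta\,\nu(G)$.*

PROOF. Define a competing strategy $S'$. It plays $\sigma$ in blocks of $m,2m,4m,\dots$ episodes. It stops after the first block whose own empirical distribution is at distance at least $\rho/2$ from $F(G)$. It then runs $S$ from the beginning, ignoring the data gathered while waiting. Let $J\le\infty$ be the number of episodes spent waiting.

The empirical distribution of $j$ episodes has mean squared error at most $1/j$. So in block $i=0,1,\dots$, its error is at least $\rho/2$ with probability at most $2^{-i}/4$. For $\theta\in G$, it follows that $\mathbf P_\theta(J<\infty)\le1/2$. For $\theta\in B$, each block fails to stop with probability at most $1/4$, so

$$\mathbf E_\theta J\le\sum_i m\,2^i4^{-i}=2m.$$

Waiting costs nothing outside $B$. Delaying $S$ cannot increase its regret, because the terms of (2.1) are nonnegative and the weights do not increase. Therefore

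$$R_{S'}(\theta)\le2m\,\mathbb I_{\theta\in B}+\mathbf P_\theta(J<\infty)\,R_S(\theta).$$

Integrating and using the optimality of $S$ gives $\int\mathbf P_\theta(J=\infty)R_S\,d\nu\le2m\,\nu(B)$, which implies (3.1). If $S$ begins with a policy other than $\sigma$, then $R_S\ge\Delta$ on $G$, which gives the last claim. □

## 4. THE SHAPE OF THE POSTERIOR

To apply Lemma 1, we need many models that are close to $F^\circ$ and in which playing $\sigma$ eventually rules out $\mathcal B$. We use models whose idle symbols are slightly autocorrelated.

### 4.1 Models with a Faint Memory

Let $\alpha=\frac12\min_{h,y}q_h(y)$. Put $g(s'\mid y)=\frac1{2n}+\frac12\mathbb I_{s'=y}$ for $y\le n$, and $g(s'\mid y)=\frac1n$ otherwise. For $0\le u\le1/2$, define $\theta_u$ by

$$\begin{aligned}
E_h(s',y\mid s)&=\Big[q_h(y)+\alpha\big(\mathbb I_{y=s}-\tfrac1n\mathbb I_{y\le n}\big)\Big]\,g(s'\mid y),\\
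D_h(s',z\mid s,a)&=p_h(z\mid a)\Big[\tfrac{1-u}{n}+u\,\mathbb I_{s'=s}\Big],
\end{aligned}$$

where the term containing $\alpha$ is omitted for $h=1$. The model $\theta_0$ has law $P^\circ$. In $\theta_u$, for $h\ge2$ and $j,y\le n$, any history whose last idle symbol was $j$ is followed by the symbol $y$ with probability

$$q_h(y)+\tfrac{\alpha u}{2}\big(\mathbb I_{y=j}-\tfrac1n\big).\tag{4.1}$$

Since $F$ is polynomial, there is a vector $\psi$ with $F(\theta_u)=F^\circ+u\psi+O(u^2)$.

The next three lemmas are proved in the appendix. The first says that a faint memory of this form, once measured under $\sigma$, pins down what every other policy would do.

**LEMMA 2.** *There are $\zeta,u_0>0$ such that, for $0<u\le u_0$, every model with $\|F(\theta)-F^\circ-u\psi\|\le\zeta u$ belongs to $\mathcal N$.*

The other two compare volumes.

**LEMMA 3.** *For every $\delta>0$ there are $u_1\in(0,u_0]$, $c>0$ and sets $G_u$ for $0<u\le u_1$, all contained in one compact subset of the interior of $\Theta$, such that*

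$$\operatorname{vol}G_u\ge c\,u^{L(k-1)+d}\qquad\text{and}\qquad\|F(\theta)-F^\circ-u\psi\|\le\delta u\ \text{ on }G_u.$$

**LEMMA 4.** *For all $r>0$,*

$$\operatorname{vol}\{\theta\in\mathcal B:\|F(\theta)-F^\circ\|\le r\}\le C\,r^{(L+1)(k-1)}.$$

Both kinds of model need $L(k-1)$ coincidences to match the laws $q_h$. Having almost no memory takes at most $d$ more. Hiding a real memory from the sensor takes $k-1$ more.

From now on, fix $\delta\le\zeta/4$ with $18\delta^2/\kappa\le\zeta^2/32$, and take $u_1$ and $G_u$ from Lemma 3. By Lemma 2, $G_u\subseteq\mathcal N$, and Lemma 1 applies to $G_u$ and $\mathcal B$ with $\rho=\zeta u/2$.

### 4.2 Histories after Which the Agent Waits

**LEMMA 5.** *For every $M$ there is $t_0(M)$ with the following property. Suppose the past consists of $t\ge t_0(M)$ episodes played with $\sigma$, with empirical distribution $\hat F$, and at most $M$ other episodes. Suppose that, for some $u\in[0,u_1]$,*

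$$\|\hat F-F^\circ-u\psi\|\le2\delta u+t^{-1/2}(\log t)^{1/4}.\tag{4.2}$$

*Then every strategy that is Bayes-optimal for the posterior begins with $\sigma$, whatever its weights.*

PROOF. If $u<t^{-1/2}$, replace $u$ by $t^{-1/2}$. We then have $t^{-1/2}\le u\le u_1$ and

$$\|\hat F-F^\circ-u\psi\|\le2\delta u+\xi,\qquad\xi=Ct^{-1/2}(\log t)^{1/4}.$$

Note that $\exp(Ct\xi^2)=t^{o(1)}$. All $o(1)$ terms below are uniform in $u$ and in the history.

Up to a factor independent of $\theta$, the likelihood of the $\sigma$-episodes is

$$\ell(\theta)=\exp\big(-t\,\mathrm{KL}(\hat F\,\|\,F(\theta))\big).$$

On $G_u$ we have $\|\hat F-F(\theta)\|\le3\delta u+\xi$. The KL divergence is at most the chi-squared divergence, which is at most $\|\hat F-F(\theta)\|^2/\kappa$. By Lemma 3 and the choice of $\delta$,

$$\int_{G_u}\ell\,d\mu\ge t^{-o(1)}\,e^{-\zeta^2tu^2/32}\,u^{L(k-1)+d}.\tag{4.3}$$

On $\mathcal B$, Lemma 2 gives $\|\hat F-F(\theta)\|\ge\zeta u/2-\xi$. Hence $\|\hat F-F(\theta)\|^2\ge\zeta^2u^2/8-\xi^2$, and Pinsker's inequality gives

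$$\ell\le t^{o(1)}e^{-\zeta^2tu^2/16}.$$

We use this bound and Lemma 4 on the part of $\mathcal B$ where $\|F(\theta)-F^\circ\|\le u\log t$.

On the remaining part, $\|\hat F-F(\theta)\|\ge\frac12u\log t$ for large $t$, because $\|\hat F-F^\circ\|\le Cu(\log t)^{1/4}$. Since $tu^2\ge1$, for large $t$ this gives

$$\ell\le e^{-tu^2(\log t)^2/8}\le e^{-\zeta^2tu^2/16}\,u^{(L+1)(k-1)}.$$

Adding the two parts,

$$\int_{\mathcal B}\ell\,d\mu\le t^{o(1)}\,e^{-\zeta^2tu^2/16}\,u^{(L+1)(k-1)}.\tag{4.4}$$

The other episodes contribute a likelihood of at most $1$ on $\mathcal B$ and at least $\kappa^M$ on $G_u$. In Lemma 1 we have $m\le C/u^2$. The posterior $\nu$ therefore satisfies

$$\frac{m\,\nu(\mathcal B)}{\nu(G_u)}\le\kappa^{-M}t^{o(1)}\,u^{k-d-3}e^{-\zeta^2tu^2/32}\le\kappa^{-M}t^{-1/2+o(1)}.$$

The last step uses $k-d-3\ge1$ and $u\,e^{-ctu^2}\le Ct^{-1/2}$. The bound is below $\Delta/4$ for large $t$, so Lemma 1 applies. □

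## 5. PERMANENT TRAPS

It remains to show that the agent enters the region (4.2) of its own accord, and that the true system keeps it there.

**THEOREM 1.** *Let $\sigma$ be a naive equilibrium of the true system, let $k\ge d+4$, and let the prior be regular.*

*(a) For every $\epsilon>0$ there is $T'$ with the following property. A Bayes-optimal agent that inherits the data of at least $T'$ episodes, all played with $\sigma$, plays $\sigma$ forever with probability at least $1-\epsilon$, whatever its weights.*

*(b) There are $T$ and $c>0$ such that every Bayes-optimal agent that starts from the prior and has $\gamma_T\ge1/2$ plays $\sigma$ in all episodes after $T$ with probability at least $c$.*

*Consequently, if $\sigma$ falls short of a best response by $\Gamma>0$, then for every horizon $K\ge T$, every Bayes-optimal agent has regret at least $c\,\Gamma\,(K-T)$ in the true system.*

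PROOF. Let $Z_i$ be the centered count vector of $i$ independent draws from $F^\circ$. Consider the event

$$\|Z_i\|\le\sqrt t\,(\log t)^{1/4}\quad\text{for all }t\ge T'\text{ and all }i\le t.\tag{5.1}$$

Hoeffding's maximal inequality [8] states that a centered sum of independent Bernoulli variables exceeds $x$ in absolute value within $N$ steps with probability at most $2e^{-2x^2/N}$. Applied to each coordinate, it bounds the probability of a violation with $2^j\le t<2^{j+1}$ by $Ce^{-c\sqrt j}$. These bounds are summable, so the probability of (5.1) tends to one as $T'\to\infty$.

*Part (a).* Take $T'\ge t_0(0)$ large enough that (5.1) has probability at least $1-\epsilon$. On that event, (4.2) holds with $u=0$ at every $t\ge T'$, as long as only $\sigma$ has been played. Lemma 5 and induction give the claim.

*Part (b), entering the region.* Apply (3.1) to the prior, with $G=G_{u_1}$ and $B=\mathcal B$, and let $m$ be the corresponding block length. Draw $\theta$ from $\mu(\cdot\mid G)$ and run the agent in $\theta$. If $\gamma_T\ge1/2$, the expected number of episodes among the first $T$ that do not use $\sigma$ is at most $8m/(\Delta\mu(G))$. With probability at least $3/4$, their number is therefore at most

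$$M=\lceil32m/(\Delta\mu(G))\rceil.$$

This number depends on neither $T$ nor the weights.

Choose $T$ so that $T'=T-M$ satisfies three conditions: $T'\ge t_0(M)$, the event (5.1) has probability at least $1/2$, and $T'\ge4(M+1)/(\delta u_1)^2$.

Given $\theta$, we may read the outcomes of the $\sigma$-episodes from a sequence of independent draws from $F(\theta)$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ the empirical distribution of the first $j$ draws is within $\delta u_1$ of $F(\theta)$ for every $j\in[T-M,T]$.

Both events hold together with positive probability. So the strategy can generate a history of $T$ episodes, of which $j\ge T-M$ use $\sigma$, whose empirical distribution $\hat F_j$ satisfies

$$\|\hat F_j-F^\circ-u_1\psi\|\le2\delta u_1.$$

The true system produces this history with probability at least $\kappa_*^T$, where $\kappa_*>0$ is the smallest true probability of a one-episode history.

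*Part (b), staying in the region.* Suppose that $i$ further episodes are then played with $\sigma$ in the true system. Put $t=j+i$ and $u=ju_1/t$. Then

$$\hat F-F^\circ-u\psi=\frac jt\big(\hat F_j-F^\circ-u_1\psi\big)+\frac{Z_i}{t}.$$

On the event (5.1) for the new draws, (4.2) holds for every $i\ge0$. By Lemma 5 and induction, the agent never again departs from $\sigma$. This proves (b) with $c=\kappa_*^T/2$, and the regret bound follows. □

The theorem implies that more patience and better planning do not remove the problem. The trapped agent keeps using every action at every step, and the true model lies in the support of its prior. Nevertheless, it stops trying new combinations of actions at a time that does not depend on how long it will live.

## 6. AGGREGATE VERSUS EXPLICIT MODELS

A Bayes-optimal agent can have linear regret at all large horizons only on a set of prior measure zero. This might suggest that Theorem 1 concerns coincidences. In a multiagent system, however, the structure of the interaction can place *every* possible truth in a null set of the aggregate prior.

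**The joint project problem.** The environment has one state, and the teammate has a two-node stochastic controller with a fixed initial node. There are two rounds.

- In both idle steps the teammate has one action and one observation, while the protagonist reads a five-bit sensor ($k=32$).
- In the first original step, the agents receive correlated binary signals. The protagonist's signal is $x$.
- In the second, the protagonist joins or declines a project, and the teammate chooses one of two actions. The protagonist then observes a bit $w$, whose law depends on both actions.

After $x=1$, joining pays $1$ and declining pays $0$. After $x=0$, joining pays $w$ and declining pays a known amount $\lambda\in[1/2,1)$.

A *system* specifies all observation probabilities and the teammate's action and node-update probabilities. We place no further constraints on these parameters. In every system, the idle symbols are independent of everything else.

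Let $v_x$ be the probability of $w=1$ when the protagonist joins after signal $x$. Let $\mathcal U_\lambda$ be the set of systems with all probabilities positive and $v_1<\lambda<v_0$. This set is open and nonempty. It contains teammates who remember their signal and help mainly when help is needed.

**THEOREM 2.** *Fix any regular prior on the aggregate model, such as the one with all counts equal to one.*

*(a) At every system in $\mathcal U_\lambda$, the Bayes-optimal BA-BRM agent with horizon $K$ has regret $\Omega(K)$.*

*(b) For every $\epsilon>0$ there are $\lambda$ and a nonempty open subset of $\mathcal U_\lambda$ on which, with probability at least $1-\epsilon$, the agent never once joins after $x=0$. This holds for all weights.*

*(c) Let $\mu^{\mathrm{ex}}$ be any prior on the parameters of the system, such as the uniform one. The agent that is Bayes-optimal for $\mu^{\mathrm{ex}}$ has average regret $O(\sqrt K)$. Its regret exceeds $K^{3/4}$ only on a set of $\mu^{\mathrm{ex}}$-measure $O(K^{-1/4})$.*

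PROOF. (a) Let $\sigma$ join exactly when $x=1$. Its action determines $x$, so properties 1 and 2 of Section 3.1 hold in every system, with $p_2(1\mid\text{join})=v_1$. Property 3 holds because $v_1<\lambda$. The policy falls short of a best response by $\Pr(x=0)(v_0-\lambda)>0$. Here $d=18$, so $k\ge d+4$ and Theorem 1 applies.

(b) Restrict to systems in which all entries of $p$ and $q$ exceed $1/64$ and $v_1<1/4$. For every $\lambda$, this leaves a nonempty open subset of $\mathcal U_\lambda$. The margin in property 3 is bounded below uniformly over these systems and over $\lambda\ge1/2$. Hence a single $T'$ serves for all of them in Theorem 1(a). It suffices to choose $\lambda$ so that the first $T'$ episodes use $\sigma$, whatever is observed.

Fix one such pair $(p,q)$, with its sets $\mathcal N$, $\mathcal B$ and $G=G_{u_1}$ chosen for $\lambda=1/2$. They remain valid for larger $\lambda$. Let $B_\lambda\subseteq\mathcal B$ be the set of models in which $\sigma$ is suboptimal. In each of these models, some hidden state gives $w=1$ probability greater than $\lambda$ under joining. Therefore $\mu(B_\lambda)\to0$ as $\lambda\to1$. After at most $T'$ episodes, every posterior satisfies

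$$\frac{\nu(B_\lambda)}{\nu(G)}\le\frac{\mu(B_\lambda)}{\kappa^{T'}\mu(G)}.$$

For $\lambda$ close enough to one, Lemma 1 with $B=B_\lambda$ forces $\sigma$ in each of these episodes.

(c) Treat the finitely many policies as bandit arms. With $N$ arms and rewards in $[0,1]$, Exp3 has regret $O(\sqrt{KN\log N})$ in every system [2]. The Bayes-optimal strategy does at least as well on average. Markov's inequality gives the last claim. □

The two learners face the same problem and both plan exactly. The explicit learner's model rules out any link between the idle sensor and the teammate's node. The aggregate learner has to explain the missing link, and it does so by concluding that its signal tells it nothing about the teammate.

## 7. RELATED MODELS

Incomplete learning under a *fixed* discount factor is classical [18, 1] and is still being studied [11]. The known positive results concern the patient limit. Hutter [10] proves that Bayes-optimal policies are self-optimizing in every countable class that admits a self-optimizing policy. Fudenberg and Levine [6] show that steady states of patient learners with full-support priors approach Nash equilibria. The recent analysis of Fudenberg and He [5] uses a lower bound on the posterior mass near the truth that holds at all times. That property fails here because of the hidden state. Lattimore [13] proves frequentist regret bounds for the Bayes-optimal strategy in two-armed Gaussian bandits.

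Earlier negative results have a different character. Leike and Hutter [14] construct special priors on universal classes that suppress exploration. Hamidi and Bayati [7] show that linear Thompson sampling can have linear regret for a time exponential in the dimension. Komiyama [12] shows that Bayes-optimal best-arm identification can have polynomially, rather than exponentially, small error. Our results concern exact Bayes-optimal control with the standard priors of a fixed finite model. They hold uniformly in the horizon and on an open set of multiagent systems.

Several ingredients come from other areas. Naive equilibria adapt the behavioral equilibria of Esponda [3], and are close to the notions in [4, 20]. There the agent's model is wrong by assumption, whereas here it contains the truth. The volume comparison is an instance of Occam's razor in singular statistical models [19, 21]. Lemma 2 uses the linear-algebraic idea behind spectral learning of hidden Markov models [9]. The waiting rule in Lemma 1 is a test of power one in the sense of Robbins [16].

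## 8. CONCLUSIONS

We have shown that solving the BA-BRM exactly does not guarantee a best response, however long the horizon. Irrelevant observations make every naive equilibrium a permanent trap, and aggregating the environment with the other agents can turn square-root regret into linear regret. The trap is present under every regular prior, so it cannot be removed by adjusting counts that are at least one.

The results have limits. The probability in Theorem 1(b) can be very small, and Theorem 2(b) raises it at the price of a small loss per episode. We also use step-specific tables and rewards that may depend on the agent's whole episode. It remains open whether the same traps arise when tables are shared across steps or counts are below one, and whether they extend to policies whose simplest explanation has some memory.

## APPENDIX

Let $b(\tau)$ be the distribution of the hidden state after a history $\tau$ of whole rounds. Let $W_h(y,a,z)$ be the transition matrix of round $h$, so that

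$$W_h(y,a,z)\,b(\tau)=P_\theta(y,z\mid\tau,a)\;b(\tau yaz).\tag{A.1}$$

These matrices do not increase the $\ell_1$ norm. All entries of $F^\circ$ are positive, so conditional probabilities along $\sigma$-histories are Lipschitz functions of $F(\theta)$ near $F^\circ$.

**Proof of Lemma 2.** By hypothesis, the conditional probabilities of $\theta$ along $\sigma$-histories are within $C(\zeta+u_0)u$ of those of $\theta_u$. In particular, they are within $O(u)$ of those of $P^\circ$.

Let $Y_h$ be the linear map that sends a state distribution to the probabilities of the symbols $1,\dots,n$ in idle step $h$. Let $\bar q_h$ consist of the first $n$ entries of $q_h$.

Fix $h\ge2$ and $a\in\mathcal A_h$. By property 2, there are $\sigma$-histories $\tau_1,\dots,\tau_n$ of $h-1$ rounds after which $\sigma$ plays $a$, such that the last idle symbol of $\tau_j$ is $j$. For any vector $e$ with $\sum_je_j=0$, (4.1) gives

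$$Y_h\sum_je_j\,b(\tau_j)=\tfrac{\alpha u}{2}\,e+O\big((\zeta+u_0)\,u\,\|e\|\big).$$

For small $\zeta$ and $u_0$, it follows that

$$\Big\|Y_h\sum_je_j\,b(\tau_j)\Big\|\ge\tfrac{\alpha u}{4}\|e\|.\tag{A.2}$$

Hence the $n$ beliefs $b(\tau_j)$ are affinely independent, and every belief is an affine combination of them.

We claim that $Y_hb(\tau)=\bar q_h+O(u)$ for *every* history $\tau$ of $h-1$ rounds, $2\le h\le L$. For $h=2$ this holds because all one-round histories are $\sigma$-histories.

Assume the claim for $h$. Fix $\tau$ and $a$, and write $b(\tau)=\sum_jc_jb(\tau_j)$ with $\sum_jc_j=1$. Applying (A.2) to $b(\tau)-b(\tau_1)$ shows that all $c_j$ are $O(1)$. By (A.1),

$$W_h(y,a,z)\,b(\tau)=\sum_jc_j\,P_\theta(y,z\mid\tau_j,a)\;b(\tau_jyaz),$$

and every $\tau_jyaz$ is a $\sigma$-history. Summing the coordinates gives

$$P_\theta(y,z\mid\tau,a)=q_h(y)\,p_h(z\mid a)+O(u).\tag{A.3}$$

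If $h<L$, applying $Y_{h+1}$ instead gives $q_h(y)p_h(z\mid a)\,\bar q_{h+1}+O(u)$. Dividing by (A.3) proves the claim for $h+1$.

Thus (A.3) holds after all histories in rounds $2,\dots,L$, and it holds directly in round $1$. Multiplying over the rounds gives $P_\theta(\tau)=P^\circ(\tau)+O(u)$. So $\theta\in\mathcal N$ once $u_0$ is small enough. □

**Proof of Lemma 3.** Write a model as $(D,E)$, and write $\theta_u=(D^u,E^\circ)$. Let $\bar E_h$ be the law of $y$ under $E_h$ when the state is uniform, or has law $b_0$ if $h=1$. For $E^\circ$, this law is $q_h$.

For a small constant $\omega$, let $G_u$ consist of the models with

$$\|D-D^u\|\le\omega u,\qquad\|E-E^\circ\|\le\omega,\qquad\|\bar E_h-q_h\|\le\omega u\ \text{ for all }h.$$

The first condition confines $d$ parameters at scale $u$. The last confines $L(k-1)$ linear functions of $E$ at scale $u$, around their values at $E^\circ$. This gives the volume bound. For small $\omega$, all the sets lie in one compact subset of the interior.

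Put $\Phi(E)=F(D^u,E)-F(D^0,E)$. Since $F$ is polynomial and $\|D^u-D^0\|=O(u)$, the map $\Phi$ has Lipschitz constant $O(u)$. The tables $D^0$ ignore the state and reset it to uniform, so $F(D^0,E)$ depends only on the laws $\bar E_h$. On $G_u$, therefore,

$$\begin{aligned}
\|F(D,E)-F(\theta_u)\|\le{}&\|F(D,E)-F(D^u,E)\|+\|\Phi(E)-\Phi(E^\circ)\|\\
&+\|F(D^0,E)-F(D^0,E^\circ)\|\ \le\ C\omega u.
\end{aligned}$$

Also $\|F(\theta_u)-F^\circ-u\psi\|\le Cu_1u$. Choosing $\omega$ and $u_1$ small makes the sum at most $\delta u$. □

**Proof of Lemma 4.** It suffices to treat small $r$, since the constant can absorb the rest. Let $\|F(\theta)-F^\circ\|\le r$. Fix one complete $\sigma$-history, and let $b_h$ be the belief just before its round $h$.

First suppose that, for every $h\le L$, the beliefs after all $\sigma$-histories of $h-1$ rounds are within $\eta'$ of $b_h$ in $\ell_1$. For each $a\in\mathcal A_h$, apply (A.1) at a $\sigma$-history after which $a$ is played. For $h<L$ this gives

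$$W_h(y,a,z)\,b_h=q_h(y)\,p_h(z\mid a)\,b_{h+1}+O(\eta'+r).$$

For $h=L$, it gives the corresponding estimate for the total mass. Multiplying over the rounds yields $P_\theta(\tau)=P^\circ(\tau)+O(\eta'+r)$ for all $\tau$. For a small constant $\eta'$ and small $r$, this means that $\theta\in\mathcal N$.

So if $\theta\in\mathcal B$, there are a round $h^*$ and a $\sigma$-history $\tau^*$ of $h^*-1$ rounds with $\|b(\tau^*)-b_{h^*}\|_1>\eta'$. There are finitely many choices of $(h^*,\tau^*)$, so we may fix one.

Draw $\theta$ uniformly from $\Theta$, and reveal its tables in temporal order. The beliefs before round $h$ depend only on earlier tables. Let $f_s$ be the law of $y$ in row $s$ of $E_h$. The $f_s$ are independent of each other and of the earlier tables, and they have bounded densities on the $(k-1)$-dimensional simplex. In each round we need

$$\Big\|\sum_sb_h(s)f_s-q_h\Big\|\le Cr.\tag{A.4}$$

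Some $b_h(s)$ is at least $1/n$. Given the other rows, (A.4) confines that $f_s$ to a set of diameter $Cr$. This has conditional probability at most $Cr^{k-1}$.

In round $h^*$, (A.4) must hold both for $b=b_{h^*}$ and for $b'=b(\tau^*)$. We have

$$b(s)-b'(s)=\sum_{s'}\big(b(s)b'(s')-b'(s)b(s')\big),$$

so some $2\times2$ minor of $(b,b')$ has absolute value at least $\eta'/n^2$. Given the other rows, the two constraints confine the corresponding pair $(f_s,f_{s'})$ to a set of diameter $Cr$. This has conditional probability at most $Cr^{2(k-1)}$.

Multiplying the conditional bounds over the $L$ rounds gives $Cr^{(L+1)(k-1)}$. □
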